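# Critical step size and escape time of Dropout on shallow linear neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long *Dropout* with a constant step size $\eta$ keeps a small risk when it is started at a balanced minimizer of a shallow linear neural network (NN) of large width $f$. Let $p$ be the probability of keeping a node and $\sigma_1$ the largest singular value of the data. The Hessian of the Dropout risk allows every $\eta<1/(2p\sigma_1)$. We prove that the critical step size of the stochastic algorithm is $1/(2\sigma_1)$, for every $p$. With one output, the risk stays small for $\exp(\Theta(f))$ iterations below this value, but for only $\Theta(f)$ iterations between the two values. For arbitrary data, we show that $1/(2\sigma_1)$ is the exact worst-case threshold for escape in linear time from near-minimizers aligned with the data. The proofs treat the nonlinear iteration directly, without a diffusion approximation.

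## 1 Introduction

*Dropout* [7] trains a NN by removing a fresh random set of hidden nodes before each gradient step. On average it descends a regularized risk $\mathcal J$. For shallow linear NNs, the minimizers of $\mathcal J$ divide the work equally among the hidden nodes [13].

Senen-Cerda and Sanders [15] proved that the gradient flow of $\mathcal J$ converges locally to generic minimizers. With one output, their rate near a balanced minimizer is
$$\omega\approx\frac{2p(1-p)\sigma_1}{pf+1-p}.$$
The restoring force is thus of order $1/f$. However, each stochastic step changes the size of a node by a random relative amount of order $f^{-1/2}$. Over the $f$ steps that the flow needs to relax, noise and drift are equally strong. So it is not clear that the algorithm stays near the minimum, even if it starts there.

Earlier work on the stochastic algorithm covers decreasing step sizes [14], vanishing step size and dropout probability [16], and linear regression [4]. Chizat, Marion and Yesbay [3] take $f\to\infty$ at a fixed step size over a bounded number of iterations; see [12] for ResNets. From a one-step expansion they argue that filtering lets the active nodes take steps beyond the usual curvature bound. For minibatch noise, stability has been studied by linearization [19] and through the curvature of the sampled loss [2].

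Our goal is to determine the step sizes at which Dropout keeps a small risk, and for how long.

### 1.1 Summary of results

Let $\tau_\delta$ be the first iteration at which $\mathcal J$ exceeds a small level $\delta\sigma_1^2$ that does not depend on $f$. For comparison, $\min\mathcal J$ is of order $1/f$. With one output and a start at a balanced minimizer, Theorem 2 gives:

| Step size | Gradient descent on $\mathcal J$ | Escape time of Dropout |
|---|---|---|
| $\eta<1/(2\sigma_1)$ | linearly stable | $\exp(\Theta(f))$ |
| $1/(2\sigma_1)<\eta<1/(2p\sigma_1)$ | linearly stable | $\Theta(f)$ |

Theorem 1 identifies the same critical step size for data of any rank.

We build on several known ideas. The potential behind Proposition 1 is, in rank one, the relative entropy used for exponentiated gradient methods [10, 1]. We also use perturbed Lyapunov functions [11], fractional moments [8] and exponential drift bounds [6]. In higher rank, our Lyapunov function is the optimal value of a scatter estimation problem of the type in [9, 5], which is geodesically convex [18].

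**Outline of the paper.** Section 2 describes the model and Section 3 states the results. Section 4 proves them from six propositions, whose proofs are in the Appendix. Section 5 concludes.

## 2 Preliminaries

### 2.1 Dropout on shallow linear NNs with whitened data

Fix a nonzero whitened data matrix $Y\in\mathbb R^{e\times h}$ of rank $d$. Write its compact singular value decomposition as $Y=U_c\Sigma V_c$, with $\Sigma=\mathrm{Diag}(\sigma_1,\dots,\sigma_d)$ and $\sigma_1\ge\dots\ge\sigma_d>0$. Fix $p\in(0,1)$ and put $q=1-p$. For $W=(W_2,W_1)\in\mathbb R^{e\times f}\times\mathbb R^{f\times h}$ and $F\in\{0,1\}^f$, let
$$\mathcal R_F(W)=\|Y-W_2\,\mathrm{Diag}(F)\,W_1\|_{\mathrm F}^2 .$$
Dropout is the iteration
$$W^{[n+1]}=W^{[n]}-\eta\nabla\mathcal R_{F^{[n]}}(W^{[n]}),\tag{1}$$
where all entries of the filters $F^{[n]}$ are independent $\mathrm{Ber}(p)$ variables. The risk studied in [15] is $\mathcal J=\mathbb E\mathcal R_F$. The *escape time* is
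$$\tau_\delta=\min\{n:\mathcal J(W^{[n]})>\delta\sigma_1^2\}.$$

### 2.2 Balanced minimizers and the aligned subspace

By [13, Theorems 3.4 and 3.6], as restated in [15, Section 2.4], every minimizer satisfies $pW_2W_1=U_c(\Sigma-\alpha I)V_c$ for large $f$, where $\alpha=O(1/f)$. The same results give
$$\min\mathcal J\sim\frac{q}{pf}(\mathrm{Tr}\,\Sigma)^2.\tag{2}$$
Let $M_b$ be the set of *balanced* minimizers, those with $W_2^TW_2=W_1W_1^T$. By [15, Proposition 7], the largest Hessian eigenvalue of $\mathcal J$ on $M_b$ is $4p\sigma_1+O(1/f)$. This yields the bound $1/(2p\sigma_1)$ for gradient descent.

Define the *aligned subspace*
$$\mathcal P_Y=\{(U_cZ,\;Z^TV_c):Z\in\mathbb R^{d\times f}\}.$$
It contains $M_b$. Indeed, balancedness gives $W_2=OW_1^T$ for a partial isometry $O$, and uniqueness of the polar decomposition of $W_2W_1$ gives $O=U_cV_c$.

Computing the gradient shows that (1) preserves $\mathcal P_Y$. The columns $u_1,\dots,u_f$ of $Z$ are updated by
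$$u_i\mapsto(I+2\eta F_iR)u_i,\qquad R=\Sigma-\sum_jF_ju_ju_j^T.\tag{3}$$

## 3 Results

### 3.1 Assumptions

We keep $Y,p,\eta$ fixed and let $f\to\infty$. The singular values need not be distinct.

**Assumption 1.** The starting point lies in $\mathcal P_Y$, and $\mathcal J(W^{[0]})\le C_0/f$ with $C_0$ independent of $f$.

By Section 2.2, balanced minimizers satisfy this assumption.

### 3.2 Escape time of Dropout

**Theorem 1.** *Let $Y$ have any rank.*

*(a) If $\eta<1/(2\sigma_1)$ and Assumption 1 holds, then $\tau_\delta/f\to\infty$ in probability for every $\delta>0$.*

*(b) If $\eta>1/(2\sigma_1)$, then there are $\delta,C>0$ and starting points in $\mathcal P_Y$ with $\mathcal J(W^{[0]})/\min\mathcal J\to1$ and $\mathbb E\tau_\delta\le Cf$.*

In rank one, which includes the case $e=1$, we find the order of the escape time on both sides of the threshold.

**Theorem 2.** *Let $Y$ have rank one and $W^{[0]}\in M_b$. For every sufficiently small $\delta>0$ there are $c,C>0$ such that, for large $f$:*

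*(a) If $\eta<1/(2\sigma_1)$, then $\mathbb P(\mathrm e^{cf}\le\tau_\delta\le \mathrm e^{Cf})\ge1-\mathrm e^{-cf}$.*

*(b) If $1/(2\sigma_1)<\eta<1/(2p\sigma_1)$, then $cf\le\mathbb E\tau_\delta\le Cf$.*

*The upper bound in (b) holds for every $\eta>1/(2\sigma_1)$, uniformly over all starting points in $\mathcal P_Y$.*

### 3.3 Discussion

The value $1/(2\sigma_1)$ is the stability bound without dropout. Thus Dropout flattens the minimum by a factor $p$, but with one output this does not enlarge the range of step sizes that are safe in the long run. The larger steps discussed in [3] are tolerated for only order $f$ iterations. A limit over a bounded number of iterations cannot detect this.

The same value is the stability bound of a typical subnetwork with a frozen filter, in line with the criterion of [2]. A linearization does not prove the theorems, because the minimizers are not fixed points of (1).

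The proof also explains the failure. Above the threshold, the effective number of hidden nodes falls in expectation by at least a constant per iteration (Proposition 2). The regularizer favors sharing the output equally, yet the algorithm concentrates it.

## 4 Proofs

### 4.1 Overview

- *Step 1.* We derive a one-step identity whose leading term changes sign at $\eta=1/(2\sigma_1)$.
- *Step 2.* Above the threshold, a fractional moment of the node sizes forces an escape.
- *Steps 3, 4.* An escape requires a large accumulated risk. Below the threshold, order $f$ iterations cannot supply it.
- *Steps 5, 6.* In rank one, for exponentially long, half of the nodes stay alive and the very large nodes carry little of the output.

### 4.2 Key steps

Rescaling $Y,W,\eta$, we take $\sigma_1=1$ and put $\gamma=2\eta$. The threshold is then $\gamma=1$. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\langle\cdot\rangle$ for the average over the $f$ nodes. Set
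$$\xi_i=F_i-p,\qquad S=\sum_iu_iu_i^T,\qquad \mathcal E=\Sigma-pS,\qquad Q=\sum_i|u_i|^4.$$
Then $R=\mathcal E-\sum_i\xi_iu_iu_i^T$, and the current risk is
$$J=\mathbb E|R|^2=|\mathcal E|^2+pqQ.$$

In one-step statements the state is fixed and $\mathbb E$ averages over the filter. The value of a quantity $G$ after the step is $G^+$, and $\Delta G=G^+-G$. Constants $c,C>0$ depend only on $Y,p,\eta,C_0$, unless a further dependence is indicated. We use the standard properties of the sub-Gaussian and sub-exponential norms $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ [17, Chapter 2]. In particular, $\|\sum a_i\xi_i\|_{\psi_2}\le C|a|$ and $\|GH\|_{\psi_1}\le\|G\|_{\psi_2}\|H\|_{\psi_2}$.

**Step 1.** Fix a small $r_0>0$ and then a small $\delta_0>0$. In particular, $J\le\delta_0$ implies $\frac12\Sigma\preceq pS\preceq\frac32\Sigma$. The *clipped chain* is
$$u_i^+=\mathrm e^{F_iA}u_i,\qquad A=\log(I+\gamma\hat R),\qquad \hat R=R\min\{1,r_0/|R|\}.$$
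Run with the same filters, it agrees with (3) until a step has $|R|>r_0$. Its escape time is $\hat\tau_\delta$. All statements below concern the clipped chain unless we say otherwise.

**Lemma 1.** *If $J\le\delta_0$, then:*

*(a) $J\ge c/f$, $|R|\le C$, $\||R|\|_{\psi_2}\le C\sqrt J$, and $\mathbb P(|R|>r_0)\le CJ^2$.*

*(b) $\mathbb E[\xi_iA]=-\gamma pq\,u_iu_i^T+O(\sqrt J\,|u_i|^2)$. For $d=1$, it follows that $-Cu_i^2\le\mathbb E[\xi_iA]\le0$.*

*(c) If $\gamma p<1$, then $|\mathcal E^+|\le(1-c)|\mathcal E|+C|R-\mathcal E|$.*

For $d=1$ we measure the size of node $i$ by $X_i=pf\,u_i^2\,\mathrm e^{\mathcal E}$. In every state, $\langle X\rangle=(1-\mathcal E)\mathrm e^{\mathcal E}\le1$. If $J\le\delta_0$, then also $\langle X\rangle\ge c$ and $\langle X^2\rangle\le CfJ$.

**Proposition 1.** *Let $J\le\delta_0$ and $b=p\,(2\,\mathrm{Tr}A-\Delta\mathrm{Tr}[\Sigma^{-1}S])$. Then*
$$b=\gamma p\sum_{j,k}\Big(\frac1{\sigma_j}+\frac1{\sigma_k}\Big)\Big(1-\gamma\,\frac{\sigma_j+\sigma_k}2\Big)R_{jk}^2+O(|R|^3).\tag{4}$$
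*If $d=1$, then*
$$X_i^+=X_i\exp(2\xi_iA+b).\tag{5}$$
*If $d=1$ and $\gamma<1$, then $b\ge cR^2$ for every filter.*

**Step 2.** For $d=1$ and $s\in(0,1)$, define the *effective width* $N=f\langle X^s\rangle^{1/(1-s)}\in[0,f]$. It equals $k$ if $\mathcal E=0$ and exactly $k$ equal nodes carry the output.

**Proposition 2.** *Let $d=1$ and $\gamma>1$. For a suitable $s$, the original chain (3) satisfies $\mathbb E\Delta N\le-c$ whenever $J\le\delta_0$.*

Optional stopping gives $\mathbb E\tau_\delta\le f/c$ for all $\delta\le\delta_0$ and all starting points in $\mathcal P_Y$. This is the upper bound in Theorem 2(b).

For Theorem 1(b), assign $f_j=\lfloor f\sigma_j/\mathrm{Tr}\,\Sigma\rfloor$ nodes to the $j$-th coordinate axis, each with $|u_i|^2=\sigma_j/(pf_j)$. Set the remaining nodes to zero. Then $J=(q/p)\sum_j\sigma_j^2/f_j\sim\min\mathcal J$ by (2). Under (3), $R$ stays diagonal and each node stays on its axis. The first group is therefore a rank-one chain whose risk is at most $J$, and Proposition 2 applies to it.

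**Step 3.** Let $J_k$ be the risk at time $k$, and let $T_K=\min\{n:\sum_{k<n}J_k>K\}$.

**Proposition 3.** *Let $\gamma p<1$ and $\delta\le\delta_0$, and suppose that Assumption 1 holds.*

*(a) For each fixed $K\ge1$, $\mathbb P(T_K<\hat\tau_\delta\wedge\tau_\delta)\to1$.*

*(b) $\mathbb P(\tau_\delta>cf)\ge1/3$ for large $f$.*

Part (b) completes the proof of Theorem 2(b).

**Step 4.** Below the threshold we can bound the accumulated risk in any rank.

**Proposition 4.** *Let $\gamma<1$ and suppose that Assumption 1 holds. For each $K\ge1$ there is $\delta_K>0$ such that, for $\delta\le\delta_K$, large $f$ and all $n$,*
$$\mathbb P(T_K\le n\wedge\hat\tau_\delta)\le C(1+n/f)/K.$$

Take $n=\lfloor tf\rfloor$. Together with Proposition 3(a), this gives
$$\limsup_{f\to\infty}\mathbb P(\tau_\delta\le tf)\le C(1+t)/K$$
for small $\delta$. The bound extends to all $\delta$, since $\tau_\delta$ is nondecreasing in $\delta$. Letting $K\to\infty$ proves Theorem 1(a).

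**Step 5.** From now on $d=1$, $\gamma<1$, $\delta\le\delta_0$ and $W^{[0]}\in M_b$. Initially $u_i^2=1/(pf+q)$, so $X_i\ge1/2$ for large $f$.

**Proposition 5.** *There is a constant $\beta>0$ with the following property. Call a state* spread *if fewer than half of the nodes have $X_i<\beta$. Then for all $n$,*
$$\mathbb P(n\le\hat\tau_\delta\text{ and the state at time }n\text{ is not spread})\le \mathrm e^{-f}.$$

Let $\vartheta$ be the first time at which $J>\delta$ or the state is not spread. For $L\ge1$ put
$$g(x)=x-L\log(1+x/L),\qquad U=\langle g(X)\rangle,\qquad w_i=\frac{LX_i}{L+X_i},\qquad \nu_L=\langle w\xi\rangle.$$
The quantity $U$ controls the output carried by nodes larger than $L$. Since $g'(x)=x/(L+x)$,
$$0\le w_i\le L,\qquad 0\le X_i-w_i=X_ig'(X_i)\le2g(X_i).\tag{6}$$

**Proposition 6.** *There is $C_*$, independent of $L$, and for each $L$ there is $c_L>0$, such that for large $f$ and all $n$,*
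$$\mathbb P(U>C_*/L\text{ at some time }k\le n\wedge\vartheta)\le3n\,\mathrm e^{-c_Lf}.$$

**Step 6.** Fix a large $L$ and let $n=\lceil \mathrm e^{c'f}\rceil$, with $c'>0$ small depending on $L$. Apply Propositions 5 and 6, and Hoeffding's inequality for $\nu_L$. Outside an event of exponentially small probability, at all times $k\le n\wedge\vartheta$ the state is spread, $U\le C_*/L$ and $|\nu_L|\le1/L$.

At such times before $\vartheta$, (6) gives
$$|R-\mathcal E|=p^{-1}\mathrm e^{-\mathcal E}|\langle X\xi\rangle|\le C(|\nu_L|+2U)\le C/L.$$
Lemma 1(c) then yields $|\mathcal E|\le C/L$ up to and including time $n\wedge\vartheta$. Also $\max_iX_i\le L+2fU$ by (6), so $Q\le S\max_iu_i^2\le C/L$ for $f\ge L^2$.

For $L$ large enough we therefore have $J\le\delta$ and $|R|\le r_0$ throughout. Hence $\vartheta>n$, no clipping occurs, and $\tau_\delta>n$. This is the lower bound in Theorem 2(a).

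For the upper bound, consider the original chain in any state with $J\le\delta$. For small $\delta$ we have $u_i^2\le1/4$ for all $i$, and $S\ge1/2$. So some filter has $\sum_iF_iu_i^2\in[1/4,1/2]$. For this filter,
$$\Delta S=(1-R)(2\gamma R+\gamma^2R^2)\ge\gamma/4,$$
and thus $|\mathcal E^+|\ge p\gamma/4-\sqrt\delta>\sqrt\delta$. Each filter has probability at least $\min\{p,q\}^f$, so $\mathbb E\tau_\delta\le\min\{p,q\}^{-f}$. Markov's inequality finishes the proof. ∎

## 5 Conclusion

The slow rate found in [15] makes the filter noise as important as the gradient flow. As a result, the critical step size of Dropout on wide shallow linear NNs is $p$ times the one given by the Hessian of its risk. With one output, crossing it shortens the escape time from exponential to linear in the width.

We have not treated $\eta=1/(2\sigma_1)$ or starting points outside $\mathcal P_Y$. In rank at least two, we prove only a superlinear escape time below the threshold, and linear-time escape above it only from particular near-minimizers.

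# Appendix

## A Proofs of Lemma 1 and Proposition 1 – One-step estimates

*Lemma 1(a).* We have $Q\ge(\mathrm{Tr}\,S)^2/f$ and $|R|\le|\Sigma|+\mathrm{Tr}\,S$. Each entry of $R-\mathcal E$ has $\psi_2$-norm at most $C\sqrt Q$. The last claim follows from $\mathbb E|R|^4\le CJ^2$.

*Lemma 1(b).* Let $R_1,R_0$ be the values of $R$ with $F_i$ set to $1$ and $0$. Then
$$\mathbb E[\xi_iA]=pq\,\mathbb E[A(R_1)-A(R_0)],\qquad R_1-R_0=-u_iu_i^T.$$
The map $R\mapsto A(R)-\gamma R$ is $C\rho$-Lipschitz on $\{|R|\le\rho\}$. Apply this with $\rho=|R|+|u_i|^2$, whose mean is $O(\sqrt J)$.

*Lemma 1(c).* Since $\sum_iF_iu_iu_i^T=\Sigma-R$,
$$\Delta S=\gamma\hat R(\Sigma-R)+\gamma(\Sigma-R)\hat R+\gamma^2\hat R(\Sigma-R)\hat R.\tag{7}$$
Moreover $\hat R=R+O(|R|^3)$, so
$$\mathcal E^+=\mathcal E-\gamma p(R\Sigma+\Sigma R)+O(|R|^2).\tag{8}$$
The map $\mathcal E\mapsto\mathcal E-\gamma p(\mathcal E\Sigma+\Sigma\mathcal E)$ multiplies entry $(j,k)$ by $1-\gamma p(\sigma_j+\sigma_k)\in(-1,1)$. The remaining terms are $O(|R-\mathcal E|+|\mathcal E|^2)$. This proves (c) for small $\delta_0$.

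*Proposition 1.* By (7),
$$\Delta\mathrm{Tr}[\Sigma^{-1}S]=2\gamma\,\mathrm{Tr}R-2\gamma\,\mathrm{Tr}[\Sigma^{-1}R^2]+\gamma^2\,\mathrm{Tr}[\Sigma^{-1}R\Sigma R]+O(|R|^3).$$
Subtracting this from $2\,\mathrm{Tr}A=2\gamma\,\mathrm{Tr}R-\gamma^2\,\mathrm{Tr}R^2+O(|R|^3)$ gives (4).

For $d=1$ we have $\Delta\log X_i=2F_iA-p\Delta S$, which is (5). Finally, $\Delta S=(1-R)(\mathrm e^{2A}-1)$, so
$$b/p=R(\mathrm e^{2A}-1)-(\mathrm e^{2A}-1-2A)=2\gamma R\hat R\,(1+O(r_0))-2\gamma^2\hat R^2(1+O(r_0)).$$
We have $R\hat R\ge\hat R^2$, and $R\hat R\ge cR^2$ because $R$ is bounded. Hence $b\ge cR^2$ when $\gamma<1$ and $r_0$ is small. ∎

## B Proof of Proposition 2 – Decay of the effective width

Let $s\le1/2$ and $\pi_i=X_i^s/\sum_jX_j^s$. For a clipped step, (5) gives
$$\frac{N^+}N=\Big(\sum_i\pi_i\mathrm e^{s(2\xi_iA+b)}\Big)^{1/(1-s)}=1+\frac s{1-s}\sum_i\pi_i(2\xi_iA+b)+O(s^2R^2),$$
uniformly in $s$. Here $\mathbb E[\xi_iA]\le0$, and by (4),
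$$\mathbb Eb=2\gamma p(1-\gamma)J+O(J^{3/2})\le-cJ.$$
Fixing a small $s$ gives $\mathbb EN^+\le(1-cJ)N$.

The original step differs from the clipped one with probability at most $CJ^2$, and it multiplies each $X_i$ by at most $C$. After decreasing $c$ and $\delta_0$, the same bound therefore holds for the original chain.

By Hölder's inequality,
$$\langle X^s\rangle^{1/(1-s)}\langle X^2\rangle\ge\langle X\rangle^{(2-s)/(1-s)}\ge c.$$
Since $\langle X^2\rangle\le CfJ$, we get $NJ\ge c$, and the claim follows. ∎

## C Proof of Proposition 3 – Escape requires accumulated risk

Let $B$ solve $B\Sigma+\Sigma B=\mathcal E$. Put $a_i=u_i^T(I+2B)u_i$ and $\tilde Q=\sum_ia_i^2$. If $|\mathcal E|^2\le\delta_0$, then $a_i$ is within a factor two of $|u_i|^2$.

Suppose $J\le\delta_0$. By (8), $\Delta B=-\gamma pR+O(|R|^2)$, so
$$\Delta a_i=2\gamma\,\xi_i\,u_i^TRu_i+O\big((|R|^2+|\mathcal E||R|)\,|u_i|^2\big).$$
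The first term has mean $-2\gamma pq|u_i|^4\le0$. Therefore
$$\mathbb E\tilde Q^+\le(1+CJ)\tilde Q.\tag{9}$$
Lemma 1(c) and convexity also give
$$\mathbb E|\mathcal E^+|^{2m}\le(1-c)|\mathcal E|^{2m}+CQ^m,\qquad m=1,2.\tag{10}$$

Let $T'$ be the first time at which $\tilde Q>K'/f$, and put $T=T_K\wedge T'\wedge\hat\tau_\delta$. Then $T\le CKf$ by Lemma 1(a). By (9), $\tilde Q_n\exp(-C\sum_{k<n}J_k)$ is a nonnegative supermartingale up to $\hat\tau_\delta$. It starts below $C/f$, so
$$\mathbb P(T=T')\le C\mathrm e^{CK}/K'.\tag{11}$$

*(a)* Take $K'=f^{1/4}$, so that (11) tends to zero. Summing (10) with $m=2$ gives
$$\mathbb E|\mathcal E_T|^4+\mathbb E\sum_{k<T}J_k^2\le CKf^{-1/2}.$$
By Lemma 1(a), with probability tending to one no clipping occurs before $T$. With probability tending to one we also have $T<T'$ and $|\mathcal E_T|^2\le\delta/2$, and hence $J_T\le\delta$. On these events $T=T_K<\hat\tau_\delta\wedge\tau_\delta$.

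*(b)* Take $K=1$, and a constant $K'$ that makes (11) at most $1/4$. Summing (10) with $m=1$ gives
$$\mathbb E\sum_{k<n\wedge T}J_k\le C(1+nK')/f.$$
This is at most $1/4$ for $n=\lfloor cf\rfloor$ with $c$ small. By Markov's inequality and (a), $n<T_1<\tau_\delta$ with probability at least $1/2-o(1)$. ∎

## D Proof of Proposition 4 – A Lyapunov function in any rank

Put $v_i=\sqrt f\,u_i$, so that $\langle vv^T\rangle=S$ and $\langle|v|^4\rangle\le CfJ$. For $\epsilon\in(0,1]$ let $\varphi(t)=\log(1+t)+\epsilon t$, and define
$$G(v,P)=\langle\varphi(v^TPv)\rangle-\kappa\log\det P,\qquad \Lambda(v)=\min_{P\succ0}G(v,P).$$
The constant $\kappa$ is chosen in Step 1, and $\|P\|$ denotes the operator norm.

Whenever $cI\preceq\langle vv^T\rangle\preceq CI$, we have $G(v,I)\le C$ and $G(v,P)\ge c\epsilon\,\mathrm{Tr}P-\kappa\log\det P$. So $\Lambda\le C$, and the minimum is attained in a compact set that depends on $\epsilon$ but not on $v$ or $f$. At a minimizer $P$, with $y_i=P^{1/2}v_i$ and $t_i=|y_i|^2$, the first-order condition is
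$$\langle\varphi'(t)\,yy^T\rangle=\kappa I.\tag{12}$$

*Step 1: The initial value.* At time zero, $\langle|v|^4\rangle\le C$. By the Paley–Zygmund inequality, for every unit vector $\theta$ at least a fraction $c_1>0$ of the nodes satisfy $(\theta^Tv_i)^2\ge c$. Taking $\theta$ to be a top eigenvector of $P$ gives
$$G(v,P)\ge c_1\log(1+c\|P\|)-\kappa d\log\|P\|.$$
Fix $\kappa=c_1/d$. Then initially $\Lambda\ge-C$, uniformly in $\epsilon$.

*Step 2: The size of the minimizer.* The function $k(s)=\langle\log(1+v^TP^sv)\rangle-\kappa s\log\det P$ is convex. Minimality of $P$ gives $k'(1)=-\epsilon\,\mathrm{Tr}[SP\log P]$. Hence
$$\Lambda=k(1)+\epsilon\,\mathrm{Tr}[SP]\le k(0)-\epsilon\,\mathrm{Tr}[S(P\log P-P)].$$
Since $P\log P-P+I\succeq0$, the bound $\Lambda\ge-K$ implies
$$\epsilon\,(\|P\|\log\|P\|-\|P\|+1)\le CK.$$
For fixed $K$, it follows that $\epsilon\|P\|\to0$ as $\epsilon\to0$, uniformly over states with $J\le\delta_0$ and $\Lambda\ge-K$.

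*Step 3: Removing the common motion.* Let $\tilde v_i=\mathrm e^{\xi_iA}v_i$, so that $v_i^+=\mathrm e^{pA}\tilde v_i$. For small $r_0$, the second-moment matrices of $\tilde v$ and $v^+$ lie between $cI$ and $CI$. A change of variables in $P$ gives
$$\Lambda(v^+)=\Lambda(\tilde v)+2\kappa p\,\mathrm{Tr}A.\tag{13}$$

*Step 4: Expansion at fixed $P$.* Let $P$ be the minimizer for $v$. Taylor's formula gives
$$G(\tilde v,P)-\Lambda(v)=\langle\xi_i\ell_i(A)\rangle+\tfrac12\langle\xi_i^2m_i(A)\rangle+O_\epsilon(|A|^3).$$
Here $\ell_i(A)=2\varphi'(t_i)v_i^TPAv_i$, and $m_i$ is a quadratic form. Both forms are independent of the filter and have norm $O_\epsilon(|v_i|^2)$. By Lemma 1(b) and $t\varphi'(t)\le1+\epsilon t$,
$$\mathbb E\langle\xi_i\ell_i(A)\rangle=-\frac{2\gamma pq}f\langle t\varphi'(t)|v|^2\rangle+O_\epsilon(J^{3/2})\ge-\frac Cf-C\epsilon\|P\|J-C_\epsilon J^{3/2}.$$

The form $\langle(\xi_i^2-pq)m_i\rangle$ has $L^2$-norm $O_\epsilon(\sqrt J)$. Replacing $\xi_i^2$ by $pq$ therefore changes the mean by $O_\epsilon(J^{3/2})$.

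We claim that $\langle m_i(A)\rangle\ge0$. Let $\tilde A=P^{1/2}AP^{-1/2}$, with symmetric part $H$. Differentiating $\varphi(|\mathrm e^{s\tilde A}y_i|^2)$ twice at $s=0$ gives
$$m_i(A)=4\varphi'(t_i)\,y_i^TH\tilde Ay_i+4\varphi''(t_i)(y_i^THy_i)^2\ge4\varphi'(t_i)\,y_i^TH(\tilde A-H)y_i.$$
The inequality uses $(y^THy)^2\le t\,y^TH^2y$ and $-\varphi'\le t\varphi''\le0$. By (12), the average of the right side is $4\kappa\,\mathrm{Tr}[H(\tilde A-H)]$. This vanishes because $\tilde A-H$ is skew-symmetric.

*Step 5: Minimizing again.* Let $D$ be the left side of (12), evaluated at $(\tilde v,P)$, minus $\kappa I$. Then
$$D=\langle\xi_i\mathcal T_i\rangle A+O_\epsilon(|A|^2),$$
where the linear maps $\mathcal T_i$ are independent of the filter and have norm $O_\epsilon(|v_i|^2)$. By Cauchy–Schwarz, $\mathbb E|D|^2\le C_\epsilon J^2$.

Write a minimizer for $\tilde v$ as $P^{1/2}\mathrm e^{M}P^{1/2}$, with $M$ symmetric and $|M|\le C_\epsilon$. Along $s\mapsto P^{1/2}\mathrm e^{sM}P^{1/2}$, the logarithmic terms of $G$ are convex. Treating the term with $\epsilon$ exactly gives
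$$\Lambda(\tilde v)\ge G(\tilde v,P)+\mathrm{Tr}[DM]+\epsilon\,\mathrm{Tr}\big[P^{1/2}\langle\tilde v\tilde v^T\rangle P^{1/2}(\mathrm e^M-I-M)\big].$$
The last term is at least $c_\epsilon|M|^2$. Hence $\Lambda(\tilde v)\ge G(\tilde v,P)-C_\epsilon|D|^2$.

*Step 6: Concluding.* Let $\Gamma=C_1-\Lambda+\kappa p\,\mathrm{Tr}[\Sigma^{-1}S]$, where $C_1>0$ bounds $\Lambda$ from above up to time $\hat\tau_{\delta_0}$, uniformly in $\epsilon$. Then $\Gamma\ge0$, and $\Gamma_0\le C$ by Step 1. By (13),
$$\Delta\Gamma=\Lambda(v)-\Lambda(\tilde v)-\kappa b.$$
Since $\gamma<1$, the quadratic form in (4) is positive definite. Steps 4 and 5 thus give
$$\mathbb E\Delta\Gamma\le-cJ+C/f+C\epsilon\|P\|J+C_\epsilon J^{3/2}.$$

Given $K$, choose $\epsilon$ by Step 2 and then $\delta_K\le\delta_0$, so that $\mathbb E\Delta\Gamma\le-cJ/2+C/f$ whenever $\Gamma\le K$ and $J\le\delta_K$. Let $T$ be the minimum of $n$, $\hat\tau_\delta$ and the first time at which $\Gamma>K$. Optional stopping gives
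$$\mathbb E\Gamma_T+\frac c2\,\mathbb E\sum_{k<T}J_k\le C(1+n/f),$$
with constants independent of $K$. If $T_K\le n\wedge\hat\tau_\delta$, then $\Gamma_T>K$ or $\sum_{k<T}J_k>K$. Markov's inequality completes the proof. ∎

## E Proof of Proposition 5 – Half of the nodes stay alive

We need exponential moments at a scale where a Taylor expansion is not always valid. The next lemma combines a bound on the mean with a bound that holds for each filter.

**Lemma 2.** *Let $d=1$, $J\le\delta_0$, $\ell>0$, $t\ge0$ and $j=\ell J$. Suppose that a function $\Theta$ of the filter satisfies:*

*(i) $\mathbb E\Theta\le-c_1j+t$;*

*(ii) $\|\Theta\|_{\psi_1}\le C_1(\sqrt j+j)$;*

*(iii) if $j\ge C_1$, then $\Theta\le\Theta_1-c_1\ell R^2$ for some $\Theta_1\ge0$ with $\|\Theta_1\|_{\psi_1}\le C_1$.*

*Then $\mathbb E\mathrm e^{s\Theta}\le1-c'\min\{1,j\}+t$, where $s,c'\in(0,1)$ depend only on $c_1,C_1$ and the fixed parameters.*

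*Proof.* By Lemma 1(a) and the Paley–Zygmund inequality, $\mathbb P(R^2\ge J/2)\ge c_0$ for a constant $c_0>0$. Let $K\ge C_1$.

If $j\ge K$, then (iii) and $\Theta_1\ge0$ give $\mathrm e^{s\Theta}\le \mathrm e^{s\Theta_1}-(1-\mathrm e^{-sc_1\ell R^2})$. For small $s$,
$$\mathbb E\mathrm e^{s\Theta}\le1+C_2s-c_0(1-\mathrm e^{-sc_1K/2}),$$
where $C_2$ depends only on $C_1$. Fix $K$ with $c_0c_1K/4\ge C_2+1$. The right side is then at most $1-s$ for all small $s$.

If $j\le K$, then $\|\Theta\|_{\psi_1}\le C_K\sqrt j$. Hence $\mathbb E\mathrm e^{s\Theta}\le1+s\mathbb E\Theta+C_Ks^2j$ for small $s$. Use (i) and decrease $s$. ∎

Let $I$ be a set of $\ell\le\lceil f/2\rceil$ nodes, and put $\xi_I=\sum_{i\in I}\xi_i$. We apply Lemma 2 to
$$\Theta=-\sum_{i\in I}\Delta\log X_i=-2A\xi_I-\ell b.$$
We have $|A|\le C|R|$, $cR^2\le b\le CR^2$ and $\|\xi_I\|_{\psi_2}\le C\sqrt\ell$. These give (ii), and (iii) with $\Theta_1=C\xi_I^2/\ell$. Lemma 1(b) gives (i) with $t=(C/f)\sum_{i\in I}X_i$. As $J\ge c/f$,
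$$\mathbb E\prod_{i\in I}(X_i^+)^{-s}\le\Big(1-\frac{c\ell}f+\frac Cf\sum_{i\in I}X_i\Big)\prod_{i\in I}X_i^{-s},$$
where we may take $c\le1$.

Let $\Pi_\ell$ be the average of $\prod_{i\in I}X_i^{-s}$ over all sets of size $\ell$, with $\Pi_0=1$. Since $\langle X^{1-s}\rangle\le1$ and $\binom f{\ell-1}/\binom f\ell\le2\ell/f$, averaging gives
$$\mathbb E\Pi_\ell^+\le\Big(1-\frac{c\ell}f\Big)\Pi_\ell+\frac{C\ell}f\,\Pi_{\ell-1}.$$
Initially $\Pi_\ell\le2^\ell$. With $C_3=\max\{2,C/c\}$, induction on $n$ shows that
$$\mathbb E\big[\Pi_\ell(n)\,\mathbf 1\{n\le\hat\tau_\delta\}\big]\le C_3^\ell\qquad\text{for all }\ell\le\lceil f/2\rceil.$$

Take $\ell=\lceil f/2\rceil$. A state that is not spread has $\Pi_\ell\ge2^{-f}\beta^{-s\ell}$. The probability in Proposition 5 is therefore at most $2^f(C_3\beta^s)^\ell$, which is at most $\mathrm e^{-f}$ for small $\beta$. ∎

## F Proof of Proposition 6 – Large nodes carry little output

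Consider a spread state with $J\le\delta_0$. Constants do not depend on $L$ unless we indicate it.

*Step 1: The small nodes grow.* Let $\Psi_L=\langle L\log(1+X/L)\rangle\in[0,1]$. Its summands are convex in $\log X_i$, with derivatives $w_i$. Since the state is spread, $\langle w\rangle\ge\beta/(2+2\beta)$. Proposition 1 gives, for every filter and every $L\ge1$,
$$\Delta\Psi_L\ge2A\nu_L+b\langle w\rangle\ge c_4R^2-C_4\nu_L^2.\tag{14}$$
Moreover $\|\nu_L\|_{\psi_2}\le CL/\sqrt f$. So there is $K_L$ such that $\mathbb E\Delta\Psi_L\ge0$ whenever $fJ\ge K_L$.

*Step 2: The drift of $U$.* By (6) and $x^2g''(x)\le xg'(x)$, the first two derivatives of $z\mapsto g(\mathrm e^z)$ lie between $0$ and $4g(\mathrm e^z)$. Hence (5) gives
$$\Delta U=2A\langle Xg'(X)\xi\rangle+O(R^2U).$$
By Lemma 1 and $\langle X^2\rangle\le CfJ$, it follows that $\mathbb E\Delta U\le CJU$ and $\|\Delta U\|_{\psi_1}\le CJ$.

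*Step 3: Interpolating between the two bounds.* Put $D=1-\langle X\rangle$. Then $0\le D\le C\mathcal E^2$ and $U+D=1-\Psi_L$. Let $\chi$ be the number $L^{-1}\log(fJ/K_L)$ truncated to $[0,1]$, and set $\tilde U=U+\chi D$. Then
$$\Delta\tilde U=(1-\chi)\Delta U-\chi\Delta\Psi_L+D^+\Delta\chi.\tag{15}$$
Both $D^+$ and $J^+$ are at most $C(J+R^2)$, and $\Delta\chi\le J^+/(LJ)$. So $\mathbb E[D^+\Delta\chi]\le CJ/L$. The middle term of (15) has nonpositive mean by Step 1. Using also $|\Delta\tilde U|\le|\Delta U|+D+D^+$, we obtain
$$\mathbb E\Delta\tilde U\le CJ(U+1/L),\qquad\|\Delta\tilde U\|_{\psi_1}\le CJ.\tag{16}$$
If $fJ\ge K_L\mathrm e^L$, then $\chi=1$ and $\Delta\chi\le0$. In that case (14) and (15) give, for every filter,
$$\Delta\tilde U\le C_4\nu_L^2.\tag{17}$$

*Step 4: An exponential drift bound.* Let $V=\log(1+L\tilde U)-\mu\Psi_1$. By concavity of the logarithm and (14) with $L=1$,
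$$f\Delta V\le\Theta:=\frac{fL\,\Delta\tilde U}{1+L\tilde U}-\mu f(c_4R^2-C_4\nu_1^2).$$
By (16), we can fix $\mu$ such that $\mathbb E\Theta\le-2fJ+C_5$. Neither $\mu$ nor $C_5$ depends on $L$.

For $f\ge L$ we have $L\tilde U\le\langle X^2\rangle/2+LD\le CfJ$, so $V\le\log(1+CfJ)$. Hence there is $V_*$, independent of $L$, such that $V<V_*$ at time zero and $V\ge V_*$ implies $fJ\ge C_5$.

When $V\ge V_*$, Lemma 2 applies with $\ell=f$, $t=0$ and constants depending on $L$. Condition (i) was just shown, (ii) follows from (16), and (iii) from (17). So there is $s_L>0$ with
$$\mathbb E\exp(s_Lf\Delta V)\le1\qquad\text{if }V\ge V_*.\tag{18}$$
For any value of $V$, we have $\|\max\{\Theta,0\}\|_{\psi_1}\le C_L$. This follows from (16) if $fJ\le K_L\mathrm e^L$, and from (17) otherwise. Thus
$$\mathbb P(\Delta V>1)\le2\mathrm e^{-f/C_L}.\tag{19}$$

*Step 5: Excursions.* Suppose that $V$ reaches $V_*+2$ by time $n\wedge\vartheta$. Then either some step has $\Delta V>1$, or some excursion above $V_*$ starts at a value at most $V_*+1$ and reaches $V_*+2$. For each starting time, (18) and the maximal inequality for supermartingales bound the probability of such an excursion by $\mathrm e^{-s_Lf}$. With (19), the total probability is at most
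$$n\,(2\mathrm e^{-f/C_L}+\mathrm e^{-s_Lf}).$$
Finally, $V<V_*+2$ implies $LU\le C_*:=\exp(V_*+2+\mu)$. ∎
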